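# Decentralized Finite-Sum Minimax Optimization Without the Condition Number: One Dual Variable Versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for nonconvex-strongly-concave finite sums pay a polynomial factor in the condition number $\kappa$. The lower bounds that justify this factor use many dual variables, whereas AUC maximization has only one. We determine the dual dimensions in which the factor can be removed. Let $N$ be the total number of samples and $1-\lambda$ the spectral gap of the network. For one dual variable and arbitrary smooth samples that are concave in it, we give a decentralized method with sample complexity $\tilde O(N+\sqrt N\epsilon^{-2})$ and communication complexity $\tilde O(\epsilon^{-2}/\sqrt{1-\lambda})$. Here $\kappa$ enters only through logarithms, and the sample complexity is optimal up to logarithms even for minimization. For every dual dimension $m\ge2$, we prove that randomized algorithms need $N^{1-1/(2m-1)-o(1)}\epsilon^{-2}$ samples when $\kappa$ is polynomially large. If only the average of the samples is concave, one dual variable already forces $\Omega(N\epsilon^{-2})$ samples.

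## 1 Introduction

This paper studies the problem

$$\min_{x\in\mathbb R^d}\max_{y\in Y}F(x,y)=\frac1K\sum_{k=1}^K\frac1n\sum_{i=1}^nf_i^{(k)}(x,y),\tag{1}$$

where each of $K$ workers holds $n$ samples and $Y\subseteq\mathbb R^m$ is closed and convex. The $N=Kn$ losses are $L$-smooth, and $F$ is $\mu$-strongly concave in $y$. The goal is an $\epsilon$-stationary point of $\Phi(x)=\max_{y\in Y}F(x,y)$. We write $\kappa=L/\mu$ and $T=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial gap of $\Phi$.

Gao [1] posed (1) for samples that are strongly concave in $y$, gave a method with a $\kappa^3$ dependence, and applied it to AUC maximization. Later work lowered the power of $\kappa$ [4, 6]. In high dual dimension, a polynomial dependence is necessary [5, 6]. In AUC maximization [8], however, $y$ is a scalar, and $\kappa$ grows with the class imbalance. A scalar can be optimized by bisection, which removes the factor $\kappa$ but needs full passes over the data. Variance reduction saves a factor $\sqrt N$ but brings $\kappa$ back.

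We ask when both savings are possible at once, so that (1) costs no more than minimization. Our contributions are as follows.

- For $m=1$ and concave samples, both savings are possible (Theorem 1). The dependence of each sample on $y$ may be nonlinear and unknown. Up to logarithms, this improves the coefficient of $T$ in the best previous sample bound by a factor $\min\{\kappa,\sqrt N\}$.
- For every $m\ge2$, they are not (Theorem 2). The exponent of $N$ is at least $2/3$ for $m=2$, at least $4/5$ for $m=3$, and tends to one.
- For $m=1$, concavity of the individual samples is necessary (Theorem 3).

| Result | Dual dimension | Total samples | Rounds |
|---|---|---|---|
| DSGDA [1] | any | $K\sqrt n\,\kappa^3T/(1-\lambda)^2$ | $\kappa^3T/(1-\lambda)^2$ |
| DREAM [4] | any | $N+\sqrt N\kappa^2T$ | $\kappa^2T/\sqrt{1-\lambda}$ |
| Catalyst, RPDA [5, 6] | any | $N+\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}T$ | – |
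| Proximal point with cutting planes, cf. [11, 12] | fixed | $NT$ | – |
| **Theorem 1**, concave samples | $1$ | $N+\sqrt NT$ | $T/\sqrt{1-\lambda}$ |
| **Theorem 2**, concave samples | $m\ge2$ | $\Omega(N^{1-\frac1{2m-1}-\eta}T)$ | – |
| **Theorem 3**, concave average | $1$ | $\Omega(NT)$ | – |

Table 1: Complexities, omitting logarithms and initialization terms. The lower bounds take $\kappa$ polynomially large, and $\eta>0$ is arbitrary.

## 2 Related Work

### 2.1 Minimax Optimization

Lin et al. [9] analyzed gradient descent ascent, and Luo et al. [10] added variance reduction. Zhang et al. [5] and Zhou [6] determined the dimension-free complexity of zero-respecting algorithms under averaged smoothness. Wu et al. [15] treat the merely concave case. For minimization with individually smooth samples, Peng et al. [7] proved the lower bound $\Omega(N+\sqrt NT)$.

Cutting-plane methods exploit a low-dimensional block of variables [11, 12, 13]. We use that idea for the full passes in our method. The closest variance-reduced result without a condition number is due to Zhang and Xiao [14]. They minimize a known convex function of a finite-sum mapping, which corresponds to affine coupling in $y$, with $O(N+N^{4/5}\epsilon^{-2})$ samples.

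Our estimator uses their first-order correction, nested anchors as in [17], multilevel Monte Carlo [18], and the geometric median of means [19]. Our lower bounds use hidden chains with radial clipping [20, 7] and randomly owned terms [6]. Lemma 9 is a quantitative version of Whitney's example [21], related to embeddings of the Grushin plane [22].

### 2.2 Decentralized Optimization

The methods in [1, 2, 3] combine gradient tracking with variance reduction, and DREAM [4] adds accelerated consensus. For nonconvex minimization, Lu and De Sa [16] proved that zero-respecting methods need $\Omega(T/\sqrt{1-\lambda})$ rounds on worst-case networks. Theorem 1 reaches this order up to logarithms.

## 3 Recursive Search over Dual Tilts

### 3.1 Problem Setup

**Assumption 1.** The mixing matrix $W$ is nonnegative, symmetric and doubly stochastic. Workers $j$ and $k$ can communicate if $W_{jk}>0$. All eigenvalues but one have modulus at most $\lambda<1$.

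We relabel the samples as $f_1,\dots,f_N$. An oracle call returns the value and gradient of one sample to the worker that holds it. Sample complexity counts calls over all workers, and a *pass* evaluates all samples at one point. In a round, each worker sends a message of unrestricted length to its neighbors.

### 3.2 Method

Let $Y$ be a nondegenerate closed interval. Rescale the variables and values so that $L=1$ and $\epsilon=14$. Then $\Delta=196T$.

At distance $r$ from an exactly evaluated point, $\tilde O(r^2)$ samples estimate gradients to constant accuracy. They estimate values only to accuracy of order $r$, which does not suffice to identify the maximizing $y$. We show that the nonlinear part of this error can be controlled. What remains is an affine function of $y$, and the method tries all of its possible slopes.

Set

$$\Lambda=\lceil\log_2(2N)\rceil,\quad q=4\Lambda,\quad r_k=q^k,\quad \delta=\frac1{10q^3},\quad \rho_k=4q\delta r_k,\quad h=q^{-12}.$$

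Let $H$ be the largest integer with $r_H\le\min\{\sqrt N,\Delta\}$. Then $H+1\le\Lambda$, and

$$\rho_{k-1}=4\delta r_k,\qquad 5\rho_k=\frac{r_{k-1}}{2\Lambda}.\tag{2}$$

A level-$k$ call receives an anchor $x$ and an interval $J=[a,b]$. It also receives a claimed value $v_y$ and a gradient estimate $g_y$ for each endpoint $y\in\{a,b\}$. Its *tilt* is the affine function $e$ satisfying $v_y=F(x,y)+e(y)$ at both endpoints. The call does not know $e$. Write

$$F^e=F+e,\qquad \Phi_J^e(z)=\max_{y\in J}F^e(z,y),\qquad \Phi_J=\Phi_J^0.$$

For $\|z-x\|\le r_k$, Lemma 3 constructs piecewise linear functions $\hat F_z$ and $\hat g_z$ such that

$$|\hat F_z(y)-F^e(z,y)|\le\delta r_k,\qquad\|\hat g_z(y)-\nabla_xF(z,y)\|\le\delta\qquad(y\in J).\tag{3}$$

For $k\ge1$, the *guesses* are the $2q$ affine functions $u$ with $u(a)=0$ and $u(b)=(j+\frac12)\rho_{k-1}$, for integers $-q\le j<q$.

**Algorithm 1: Search$_k(x,J)$.** The call either returns a point or *stalls*.

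1. Compute $\hat F_x$ and $\hat g_x$.
2. If $k=0$, minimize $\max_J[\hat F_x+\langle\hat g_x,s\rangle]$ over $\|s\|\le1$. Return $x+s$ if the minimum is at most $\max_J\hat F_x-2$. Otherwise stall.
3. Set $z=x$ and split the guesses into four groups of size $q/2$.
4. While a group remains, choose one and do the following.
   - (a) Let $J'$ be the smallest interval with grid endpoints that contains $\{y\in J:\hat F_z(y)\ge\max_J\hat F_z-8r_{k-1}^2\}$.
   - (b) For all $u$ in the group, call Search$_{k-1}(z,J')$ in parallel, with endpoint data from $\hat F_z+u$ and $\hat g_z$.
   - (c) If all these calls stall, record them and remove the group.
   - (d) Otherwise take a returned point $z'$ and compute $\hat F_{z'}$. Let $t\in[0,1]$ minimize
   $$\max_J\big[(1-t)(\hat F_z+r_{k-1}^2/2)+t\hat F_{z'}\big].$$
   *Move* to $z\leftarrow(1-t)z+tz'$ and compute new estimates there. Return $z$ if this was the $q$-th move or if $\max_J\hat F_z\le\max_J\hat F_x-2r_k$.
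5. Stall.

Let $p(z)=\arg\min_x\{\Phi(x)+\|x-z\|^2\}$.

**Algorithm 2.** Start at $x=x_0$ and repeat the following epoch.

1. Use passes to find the interval $J_H$ of Lemma 6. Fix a uniform grid on it that includes the endpoints and has $\lceil|J_H|/h\rceil$ cells.
2. Run Search$_H(x,J_H)$ with exact endpoint data.
3. If it returns $z$, replace $x$ by an accurate approximation of $p(z)$.
4. If it stalls, use passes to select the recorded anchor $z$ of Lemma 5. Output an accurate approximation of $p(z)$ and of its maximizing $y$.

## 4 Theoretical Analysis

### 4.1 Convergence Rate

**Assumption 2** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d\times Y$.

**Assumption 3** (Strong concavity). Every $F(x,\cdot)$ is $\mu$-strongly concave, and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 4** (Concave samples). Every $f_i(x,\cdot)$ is concave.

Let $y^*(x)$ maximize $F(x,\cdot)$, let $y_0\in Y$ be the initial dual point, and assume $T\ge1$. The notation $\tilde O$ hides powers of the logarithms of $N$, $\kappa$, $T$ and $2+\|\nabla_yF(x_0,y_0)\|/\epsilon$.

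**Theorem 1.** Let $m=1$ and let Assumptions 1–4 hold. With any prescribed constant probability below one, Algorithm 2 outputs $(\hat x,\hat y)$ such that

$$\|\nabla\Phi(\hat x)\|^2+L^2|\hat y-y^*(\hat x)|^2\le\epsilon^2,$$

using $\tilde O(N+\sqrt NT)$ oracle calls and $\tilde O(T/\sqrt{1-\lambda})$ rounds.

**Corollary 1.** Let $Y$ be a bounded interval and drop strong concavity. With $\kappa$ replaced by $2+L|Y|/\epsilon$ inside the logarithms, the same costs give a point at which the Moreau envelope $\min_z\{\Phi(z)+L\|z-x\|^2\}$ has gradient norm at most $4\epsilon$.

**Theorem 2.** For every $m\ge2$ and $\eta>0$ there are $c,C>0$ with the following property. Let $T\ge N\ge C$ and $\kappa\ge(NT)^C$. For every randomized algorithm that makes at most

$$c\,N^{1-\frac1{2m-1}-\eta}\,T$$

oracle calls, there is an instance with $Y=\mathbb R^m$ on which its output satisfies $\|\nabla\Phi(\hat x)\|>\epsilon$ with probability at least $2/3$. The instance satisfies Assumptions 2–4, and every sample is $\mu$-strongly concave in $y$.

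**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $T\ge C$ and $\kappa\ge CN^2$. Every randomized algorithm that makes at most $cNT$ calls fails in the same sense on an instance with $Y=\mathbb R$ that satisfies Assumptions 2 and 3.

The hard instances have large primal dimension. Their initial dual gradients are polynomially bounded.

**Remark 1.** By [7, Theorem 3.1], minimization with individually smooth samples needs $\Omega(N+\sqrt NT)$ calls when $N$ and $T$ exceed absolute constants and the failure probability is a small constant. Subtracting $\mu y^2/2$ embeds that problem in (1). So the sample bound of Theorem 1 is optimal up to logarithms. By Theorem 2, this rate is attainable under Assumptions 2–4 **if and only if $m=1$**.

**Remark 2.** Theorem 3 is also tight up to logarithms: apply Theorem 1 to the single function $F$.

**Remark 3.** Unlike the messages in [1], ours may contain many vectors. Theorem 1 bounds oracle calls and rounds, and does not address bandwidth or arithmetic.

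### 4.2 Proof Sketch

For Theorem 1, wrong guesses are harmless. A successful child call gains order $r_{k-1}$, while a guess changes values by at most $\rho_k\ll r_{k-1}$. If every guess stalls, then the correct guess has stalled too, and a few passes locate a stationary point among the recorded calls. Each epoch therefore terminates or gains order $r_H$ at cost $\tilde O(N)$. Concavity makes the deviation of each sample from its chord a nonnegative smooth function of $x$. This gives the variance bounds behind (3).

For Theorem 2, the dual maximizer travels along a parabola. In two dimensions, a single concave sample can alter one cap of the parabola without leaving a trace elsewhere. Each cap hides a position with $\ell$ possibilities and $m-1$ slopes with $\ell^2$ possibilities each. Whitney's construction lets the primal variable resolve these slopes while $\Phi$ falls by only $O(\ell)$. To pass a cap, an algorithm must find its owner or search $\ell^{2m-1}$ locations.

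Complete proofs are in the Supplementary Materials.

## 5 AUC Maximization

In the AUC objective of [1, 8], each sample is a concave quadratic in one dual variable. Its curvature is $\mu=2p(1-p)$, where $p$ is the fraction of positive labels. For fixed $L$ and $\Delta$, the sample bound of [1] grows as $p^{-3}$ when $p\to0$. The bound of Theorem 1 grows polylogarithmically in $1/p$, and the average cost per worker is $\tilde O(n+\sqrt{n/K}\,T)$. The hidden logarithms are large, and we report no experiments.

## 6 Conclusion

With concave samples, finite-sum minimax optimization has the sample complexity of minimization, up to logarithms, exactly when the dual variable is a scalar. We have not determined the optimal exponent of $N$ for fixed $m\ge2$. It lies between $1-1/(2m-1)$ and $1$.

## A Supplementary Materials

### A.1 The Upper Bound

We use the normalization of Section 3.2. For a triple $\tau=(a,y,b)$ with $a<b$ and $y\in[a,b]$, define

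$$R_i(x;\tau)=f_i(x,y)-\frac{b-y}{b-a}f_i(x,a)-\frac{y-a}{b-a}f_i(x,b).$$

Let $w_i(x,[a,b])$ be its value when $y$ is the midpoint. Let $R$ and $w$ be the averages over $i$.

**Lemma 1.**

(a) The function $R_i(\cdot;\tau)$ is 2-smooth, $0\le R_i\le2w_i(x,[a,b])$, and $\|\nabla R_i\|\le2\sqrt{R_i}$. Hence $\sqrt{R_i}$ is 1-Lipschitz. The same holds for $R$.

(b) Subintervals $I$ of $J$ with disjoint interiors satisfy $\sum_Iw_i(x,I)\le w_i(x,J)$. Also $w_i(x,I)\le|I|^2/8$ and $w(x,I)\ge|I|^2/(8\kappa)$.

(c) If $I'\subseteq Y$ extends $I$ by at most one on each side, then $w(x,I')\le2w(x,I)+1$.

*Proof.* A concave function that vanishes at both endpoints is nonnegative and at most twice its midpoint value. A nonnegative 2-smooth function $R_i$ on $\mathbb R^d$ satisfies $\|\nabla R_i\|^2\le4R_i$. This proves (a). Part (b) follows from

$$w_i(x,I)=\tfrac12\int_I\operatorname{dist}(y,\partial I)\,(-\partial_y^2f_i(x,y))\,dy.$$

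For (c), let $D$ be the tangent of $F(x,\cdot)$ at the midpoint of $I$, minus $F(x,\cdot)$. Then $D$ and $D'$ vanish at the midpoint and $0\le D''\le1$, so $(D')^2\le2D$. Thus $D(y')\le2D(y)+1$ when $|y-y'|\le1$. The average of $D$ over the endpoints of $I$ equals $w(x,I)$, and its average over the endpoints of $I'$ is at least $w(x,I')$. ∎

A *view* is a triple $\mathcal V=(x,J,s)$ with $s>0$. To *sketch* sample $i$ in this view, bisect $J$ recursively until every piece $I$ has $w_i(x,I)\le s^2$. Then interpolate $f_i(x,\cdot)$ and $\nabla_xf_i(x,\cdot)$ linearly on the pieces.

For $\tau$ in $J$, apply the formula for $R_i$ to these two interpolants. Call the results $\tilde R_i$ and $D_i^{\mathcal V}(\tau)$, and set

$$Z_i^{\mathcal V}(\tau)=\tilde R_i\,\mathbf 1\{\tilde R_i>6s^2\}.$$

**Lemma 2.** A sketch costs $O(1+s^{-2}w_i(x,J)\log(2+|J|/s))$ calls. For all $\tau$ in $J$ and all $z$ with $\|z-x\|\le s$,

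$$|Z_i^{\mathcal V}(\tau)-R_i(z;\tau)|\le5s\sqrt{R_i(z;\tau)},\qquad\|D_i^{\mathcal V}(\tau)-\nabla R_i(z;\tau)\|\le8s.$$

*Proof.* By Lemma 1(b), at most $w_i(x,J)/s^2$ intervals are split at each depth, and no interval of length at most $s$ is split. This gives the cost.

By Lemma 1(a), the interpolation error lies in $[0,2s^2]$ for values and is at most $3s$ for gradients. Hence $|\tilde R_i-R_i(x;\tau)|\le2s^2$ and $\|D_i^{\mathcal V}-\nabla R_i(x;\tau)\|\le6s$. Moving from $x$ to $z$ adds at most $2s$ to the latter.

Put $t=\sqrt{R_i(z;\tau)}$, so that $|t-\sqrt{R_i(x;\tau)}|\le s$. If $\tilde R_i>6s^2$, then $t>s$, and the value error is at most $2s^2+s(2t+s)\le5st$. Otherwise $t\le4s$, and the error is $t^2\le4st$. ∎

We use the following result [19]. Let $X$ be a random vector in a Hilbert space, and let $\zeta,p_0\in(0,1)$. The geometric median of block means of $O(\zeta^{-2}\log(2/p_0))$ independent copies is within $\zeta(\mathbb E\|X\|^2)^{1/2}$ of $\mathbb EX$, except with probability $p_0$. We call this a *$\zeta$-estimate*, and say that it *fails* in the exceptional case.

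Below, $p_0$ is inverse polynomial in $N$, $\kappa$ and $\Delta$. Parallel operations are put in a fixed order for the analysis.

**Lemma 3.** The estimates in Algorithm 1 can be implemented so that (3) holds until the first failure. The root has a setup cost of $\tilde O(N)$. Given a history without failures, starting any other level-$k$ call costs $\tilde O(r_k^2)$ in expectation, and so does each estimate at level $k$.

*Proof.* Put $\delta_1=\delta/(2\Lambda)=1/(5q^4)$. We maintain the invariants

$$w(x,J)\le19r_k^2,\qquad\|g_y-\nabla_xF(x,y)\|\le2(H-k)\delta_1\quad(y=a,b).\tag{4}$$

They hold at the root by Lemma 6, whose proof does not use this lemma. By Lemma 1(b), the grid has $\tilde O(\sqrt{N\kappa})$ points.

By induction on the level, each move at level $k$ has length at most $r_{k-1}$. At most $q-1$ moves precede a child call. So the balls $B(x,r_k)$, like the intervals, are nested along every branch of the recursion.

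*Endpoints.* For $y\in\{a,b\}$, use fresh uniform indices to form $(\delta_1/r_k)$-estimates of the means of

$$\nabla_xf_i(z,y)-\nabla_xf_i(x,y)\qquad\text{and}\qquad f_i(z,y)-f_i(x,y)-\langle\nabla_xf_i(x,y),z-x\rangle.$$

These variables are bounded by $r_k$ and $r_k^2$. Add $g_y$ to the first estimate and $v_y+\langle g_y,z-x\rangle$ to the second. This gives $\nabla_xF(z,y)$ with error at most $(2(H-k)+1)\delta_1$, and $F^e(z,y)$ with at most $r_k$ times that error.

*Interior points.* Let $(x^j,J_j)$ be the anchors and intervals of this call and its ancestors. Consider the views

$$(x^H,J_H,r_H),\ \dots,\ (x^k,J_k,r_k),\ (z,J_k,r_k/q),\ \dots,\ (z,J_k,h).$$

Number them $\mathcal V_0,\dots,\mathcal V_l$. Their scales are $s_t=q^{H-t}$, and $l=H+12$.

When the root starts, sketch all samples in $\mathcal V_0$. By (4) and Lemma 2, this costs $\tilde O(N)$. For each $t\ge1$, draw $\tilde O(s_{t-1}^2/h^2)$ uniform indices and sketch them in both $\mathcal V_{t-1}$ and $\mathcal V_t$. For every grid triple in the smaller interval, these sketches give $(h/s_{t-1})$-estimates of the means of

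$$Z_i^{\mathcal V_t}-Z_i^{\mathcal V_{t-1}}\qquad\text{and}\qquad D_i^{\mathcal V_t}-D_i^{\mathcal V_{t-1}}.$$

The sketches linking a call to its parent are drawn once, when the call starts, and are reused by its descendants. The links whose finer view is anchored at $z$ are drawn afresh for this estimate. In both cases, the two views are fixed before the indices are drawn. A failure at any grid triple counts as a failure, so later adaptive choices of $z$ and $\tau$ cause no difficulty.

The point $z$ lies within $s_t$ of the anchor of every $\mathcal V_t$. By Lemma 2, the two differences have root mean squares at most $10s_{t-1}\sqrt{R(z;\tau)}$ and $16s_{t-1}$. Add their estimates to the exact means for $\mathcal V_0$. The sums telescope, and they estimate $R(z;\tau)$ and $\nabla R(z;\tau)$ with errors at most

$$(10l+5)h\sqrt{R(z;\tau)}\qquad\text{and}\qquad(16l+8)h.$$

Take $\tau=(a,y,b)$. Lemma 1(a) and (4) give $w(z,J)\le36r_k^2$, so $\sqrt{R(z;\tau)}\le9r_k$. Linear interpolation between grid points adds at most $h$ to either error. Since $l+1\le4q$ and $(360q+1)h\le\delta_1$, the errors on all of $J$ are at most $\delta_1r_k$ and $\delta_1$.

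Now add the chords through the endpoint estimates. This proves (3), with $2(H-k+1)\delta_1\le\delta$ in place of $\delta$.

*Cost.* A link to the parent uses $\tilde O(r_k^2)$ indices, each of expected cost $\tilde O(1)$. A link at a lower scale uses $\tilde O(s_t^2/h^2)$ indices, each of expected cost $\tilde O(r_k^2/s_t^2)$. Both $q$ and $1/h$ are polylogarithmic, so the claimed costs follow.

*Invariants.* The gradient bound just proved is the second invariant for a child. By (3), the convex hull of the set in step 4(a) has $w\le8r_{k-1}^2+2\delta r_k\le9r_{k-1}^2$ at $z$. Lemma 1(c) gives $w(z,J')\le19r_{k-1}^2$. ∎

The next two lemmas assume that (3) holds.

**Lemma 4.** If a level-$k$ call returns $z$, then, whatever its tilt,

$$\Phi_J^e(z)\le\Phi_J^e(x)-\theta_kr_k,\qquad\theta_k=1-\frac k{2\Lambda}\ge\frac12.$$

*Proof.* For $k=0$, smoothness and (3) give a decrease of at least $2-3\delta-\frac12\ge1$.

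Let $k\ge1$, put $r=r_{k-1}$, and consider a move from $z$. The tilt $e'$ of the successful child satisfies $|e'-e-u|\le\delta r_k$ on $J'$. Hence $|e'-e|\le2\rho_k$ there. By induction and the choice of $J'$,

$$F^e(z',y)\le\Phi_J^e(z)-\theta_{k-1}r+4\rho_k\quad(y\in J'),$$

$$F^e(z,y)\le\Phi_J^e(z)-7r^2\quad(y\in J\setminus J').$$

Let $U(t,y)=(1-t)(F^e(z,y)+r^2/2)+tF^e(z',y)$. By smoothness, $U(t,y)\ge F^e((1-t)z+tz',y)$. Since $U$ is affine in $t$ and concave in $y$,

$$\min_t\max_yU=\max_y\min_tU\le\Phi_J^e(z)-\theta_{k-1}r+4\rho_k.$$

Step 4(d) attains this minimum up to $2\delta r_k\le\rho_k$. By (2), the move gains at least $\theta_{k-1}r-5\rho_k=\theta_kr$. Thus $q$ moves gain $\theta_kr_k$. An earlier return gains at least $2r_k-2\delta r_k\ge r_k$. ∎

**Lemma 5.** If the root stalls, then $2H$ passes identify a recorded anchor $z$ with $\|\nabla\Phi(p(z))\|\le12$.

*Proof.* Say that a level-$k$ call is *faithful* if $|e(b)-e(a)|\le\rho_k$. The root is faithful.

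Suppose a faithful call with $k\ge1$ has stalled. Two passes determine its tilt $e$. Choose a guess $u$ such that $e+u$ varies by at most $\rho_{k-1}/2$ on $J$. This guess has a recorded child that stalled. The child's tilt varies by at most $\rho_{k-1}/2+2\delta r_k=\rho_{k-1}$, so the child is faithful.

We obtain a branch of faithful stalled calls $(x^k,J_k)$, $k=H,\dots,0$. Put $J_{H+1}=Y$, $z=x^0$ and $\phi_k=\Phi_{J_k}(x^k)$. Step 4(a), faithfulness and (3) give

$$F(x^k,y)\le\Phi_{J_{k+1}}(x^k)-7r_k^2\qquad(y\in J_{k+1}\setminus J_k).$$

For $k=H$ this comes from Lemma 6. In particular, $\Phi_{J_{k+1}}(x^k)=\phi_k$.

Each parent had not yet returned when it launched its child. Therefore $\phi_{k-1}\ge\phi_k-2r_k-2\delta r_k-\rho_k\ge\phi_k-3r_k$, and so $\phi_k\le\phi_0+6r_k$. For $y\in J_{k+1}\setminus J_k$, this gives

$$F(x^k,y)+\|x^k-z\|^2\le\phi_0+6r_k-7r_k^2+r_k^2\le\phi_0.$$

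For $y\in J_0$, we have $F(z,y)\le\phi_0$. The function $F(x,y)+\|x-z\|^2$ is strongly convex in $x$ and strongly concave in $y$. With $s=p(z)-z$, the minimax theorem therefore gives

$$\Phi(z+s)+\|s\|^2\le\phi_0.$$

The function $s'\mapsto\max_{J_0}[F(z,\cdot)+\langle\nabla_xF(z,\cdot),s'\rangle]$ is convex and equals $\phi_0$ at zero. Because the faithful leaf stalled, it is at least $\phi_0-2-3\delta-\rho_0\ge\phi_0-3$ on the unit ball. Convexity and smoothness now give

$$\phi_0\ge\Phi_{J_0}(z+s)+\|s\|^2\ge\phi_0-3\max\{1,\|s\|\}+\|s\|^2/2.$$

Hence $\|s\|\le6$, and $\|\nabla\Phi(p(z))\|=2\|s\|\le12$. ∎

In the next lemma, "polynomial" refers to $N$, $\kappa$, $\Delta$ and $2+|\partial_yF(x_0,y_0)|$.

**Lemma 6.** Let $\|z-x_0\|$ be polynomially bounded. Then $\tilde O(1)$ passes compute $y^*(z)$ and $p(z)$ to any inverse polynomial accuracy. They also find a nondegenerate interval $J_H\subseteq Y$ such that $w(z,J_H)\le19r_H^2$ and $F(z,y)\le\Phi(z)-7r_H^2$ on $Y\setminus J_H$.

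*Proof.* The map $y^*$ is $\kappa$-Lipschitz and $\Phi$ is $2\kappa$-smooth [9]. Also $|y_0-y^*(x_0)|\le\kappa|\partial_yF(x_0,y_0)|$ and $\|\nabla\Phi(x_0)\|^2\le4\kappa\Delta$. So all search ranges and gradients below are polynomially bounded. Bisection finds $y^*(z)$.

Let $x(y)$ minimize $F(x,y)+\|x-z\|^2$. This objective is 1-strongly convex and 3-smooth in $x$. Thus $x(y)$ is 1-Lipschitz, and gradient descent finds it to accuracy $\zeta$ in logarithmically many passes. The minimum value is $\mu$-strongly concave in $y$, with derivative $\partial_yF(x(y),y)$.

Bisect on the sign of the approximate derivative. This sign can be wrong only within $\kappa\zeta$ of the maximizer. We therefore obtain the maximizer, and then $p(z)$, to accuracy $O(\kappa\zeta)$.

Finally, find $\hat y$ with $F(z,\hat y)\ge\Phi(z)-1$. The interval $\{y\in Y:F(z,y)\ge F(z,\hat y)-7r_H^2\}$ has $w\le8r_H^2$, and hence length $O(r_H\sqrt\kappa)$. Approximate its endpoints from outside to within one by bisection, and apply Lemma 1(c). ∎

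**Proof of Theorem 1.** Suppose first that no estimate fails. If the root returns $z$, Lemma 4 gives $F(z,y)\le\Phi(x)-r_H/2$ on $J_H$. Outside $J_H$, we have $F(x,y)+\|x-z\|^2\le\Phi(x)-6r_H^2$. By the minimax theorem,

$$\Phi(p(z))+\|p(z)-z\|^2\le\Phi(x)-r_H/2.$$

With a sufficiently accurate approximation of $p(z)$, the epoch gains at least $r_H/4$ and moves by at most $r_H+\sqrt\Delta+1$. There are thus at most

$$1+4\Delta/r_H\le5\Delta/r_H\le5q\max\{1,\Delta/\sqrt N\}$$

epochs, and Lemma 6 applies throughout. When the root stalls, Lemmas 5 and 6 give $\|\nabla\Phi(\hat x)\|\le13$ and $|\hat y-y^*(\hat x)|\le1$. This is the required accuracy.

*Samples.* A call executes step 4 at most $q+4$ times, so it has at most $(q+4)q/2\le q^2$ children. By Lemma 3, the expected cost of an epoch up to the first failure is

$$\tilde O\Big(N+\sum_{k=0}^Hq^{2(H-k)}r_k^2\Big)=\tilde O(N).$$

Stop the algorithm if it exceeds the epoch bound or a large constant times the total expected cost bound. The number of $\zeta$-estimates, counting all grid triples, is polynomial in $N$, $\kappa$ and $\Delta$. A union bound and Markov's inequality give the prescribed success probability.

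*Rounds.* A Chebyshev polynomial of degree $O(\log(2K)/\sqrt{1-\lambda})$ equals one at $1$ and has modulus at most $1/(2K)$ on $[-\lambda,\lambda]$. Its value at $W$ has only positive entries, so its degree bounds the diameter of the network.

Let one worker coordinate. In a *phase*, it broadcasts requests along a shortest-path tree and collects the answers. Each sketch is built by the owner of the sample, so a pass or an estimate takes $O(1)$ phases. Since children run in parallel, an epoch takes $O((q+4)^H)+\tilde O(1)$ phases. Finally, $(q+4)^H=r_H(1+1/\Lambda)^H\le3r_H$. The total is $\tilde O(\Delta)$ phases. ∎

**Proof of Corollary 1.** In the original units, subtract $\mu(y-y_0)^2/2$ from every sample, with $\mu=\min\{L,\epsilon^2/(L|Y|^2)\}$, and apply Theorem 1. The two proximal objectives at $\hat x$ are $L$-strongly convex, and their difference lies in $[0,\epsilon^2/(2L)]$. Their minimizers are therefore within $\epsilon/L$ of each other. The regularized minimizer is within $\epsilon/L$ of $\hat x$. The envelope gradient has norm at most $2L\cdot2\epsilon/L$. ∎

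### A.2 A Common Chain for the Lower Bounds

The auxiliary notation of Sections 3.2 and A.1 is now released. Constants $C$ may depend on $m$ and $\eta$, but not on $N$, $S$, $\ell$ or the primal dimension. The initial point is the origin.

Fix a smooth function $\Theta$ that vanishes on $(-\infty,1]$, equals one on $[2,\infty)$, and has positive derivative in between. Define functions vanishing at zero by

$$\psi'(r)=1-\Theta(|r|),\qquad\Gamma'(r)=\Theta(2|r|),\qquad\sigma'(r)=\Theta(r+1).$$

Thus $\psi$ is the identity on $[-1,1]$ and $|\psi|\le2$. The function $\sigma$ is a convex ramp. Put

$$\chi(v)=1-\Theta(\|v\|-1),\qquad\varphi(v)=\sqrt{1+\|v\|^2},\qquad\Pi_R(v)=R\,\psi(\|v\|/R)\frac v{\|v\|}.$$

The cutoff $\chi$ equals one for $\|v\|\le2$ and vanishes for $\|v\|\ge3$. The map $\Pi_R$ is 1-Lipschitz and is the identity on the ball of radius $R$. Its norm is at most $2R$, and its second derivative is $O(1/R)$.

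Fix constants $\alpha\in(0,1]$, $B\ge7$ and $C_1>0$, and a scale $\ell\ge1$. The primal variable includes a scalar $t$ and blocks $x_1,\dots,x_S\in\mathbb R^{d_0}$. For independent uniform unit vectors $\theta_s$, put $u_s=\langle\theta_s,\Pi_R(x_s)\rangle$, where $R$ is a large constant times $\ell$. Set $u_0=2$ and $u_{S+1}=0$.

The *gates* $G_s\in[0,1]$ are smooth functions of the primal variables other than $x_1,\dots,x_S$. Let $U_s(t)=\frac\ell4\sigma(4|t/\ell-Bs|-1)$. Its slope is zero for $|t/\ell-Bs|\le\frac14$ and is $\pm1$ for $|t/\ell-Bs|\ge\frac12$. Define

$$\begin{aligned}Q={}&\sum_{s=1}^S\Big[\frac\alpha{8\ell}\|x_s\|^2-\Gamma(u_s)-\alpha\big(\Theta(u_{s-1})G_s+\Theta(u_{s+1})\big)\big(2+\psi(u_s)\big)\Big]\\&+C_1\Big[U_1(t)-\sum_{s=1}^S\Theta(u_s/\ell)\big(U_s(t)-U_{s+1}(t)+B\ell\big)\Big].\end{aligned}$$

Each $U_s-U_{s+1}+B\ell$ lies in $[0,2B\ell]$, and at most two of them are nonconstant near any $t$. Since $|\Gamma(u_s)|\le\|x_s\|$, we have $Q\ge-C\ell S$. Also $Q(0)\le C\ell$.

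Our gates will have bounded first and second derivatives. They will either have disjoint supports or depend on disjoint variables. Since only neighboring $u_s$ interact, $Q$ is then $C$-smooth.

**Lemma 7.** Suppose $|u_S|<1$ and $\|\nabla_{x_j}Q\|<\alpha/2$ for all $j$. Then there is $s\in\{1,\dots,S\}$ such that $G_s<1$ and, for these values of $u_j$, the second line of $Q$ equals $C_1U_s(t)$ plus a constant.

*Proof.* Apart from the quadratic terms, the partial derivative $\partial_j$ of $Q$ in $u_j$ lies in $[-C,0]$, and every term contributes nonpositively. Hence $\|x_j\|\le4(C+1)\ell/\alpha<R$. It follows that $|\partial_j+\alpha u_j/(4\ell)|<\alpha/2$.

If $u_j\le2\ell$, this forces $\partial_j>-\alpha$. Then $|u_j|<1$ and $\Theta(u_{j-1})G_j+\Theta(u_{j+1})<1$. In particular, $u_{j+1}\le2\ell$ as well.

Let $s\ge1$ be the first index with $u_s\le2\ell$. Then $u_j>2\ell$ for $1\le j<s$, and $|u_j|<1$ for $j\ge s$. Thus $G_s<1$, and the second line telescopes. ∎

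Each stage $s$ will have an independent random secret $\xi_s$. Every sample will be the sum of $Q$, deterministic terms, and one term for each stage. Only $Q$ involves $x_1,\dots,x_S$. The secret $\xi_s$ determines $G_s$ and the terms of stage $s$. We will specify when a query *hits* stage $s$. If it does not, then $G_s$ and the queried sample's stage-$s$ term vanish near the query point.

**Lemma 8.** Suppose that, for every fixed query, the probabilities of hitting the stages sum to at most $p$. If $d_0$ is large enough, any algorithm with at most $S/(16p)$ queries outputs a point with $|u_S|<1$ with probability at least $2/3$.

*Proof.* Fix the algorithm's random seed. At each query, let $j$ be the largest index such that stages $1,\dots,j$ have all been hit, counting this query. Consider an ideal oracle that replaces $u_{j+1},\dots,u_S$ by zero. If all these variables have modulus below $1/2$, the ideal answer is correct, because $G_{j+1}$ vanishes locally.

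In the ideal run, queries do not depend on $\theta_l$ until that direction is first used. The same is true of the output if the direction is never used. By Chebyshev's inequality, each such point has $|u_l|\ge1/2$ with probability at most $16R^2/d_0$. For large $d_0$, the union of these events has probability at most $1/12$. Outside it, the real and ideal runs agree.

In the ideal run, define the *load* of stage $s$ as the sum of its fixed-query hit probabilities, up to and including its first hit. Fix all randomness except $\xi_s$. Until that hit, the queries follow a sequence that does not depend on $\xi_s$. By a union bound, the stage is hit with load at most $1/8$ with probability at most $1/8$.

The total load is at most $S/16$. If all stages are hit, then at least $S/2$ of them are hit with load at most $1/8$. By Markov's inequality, this has probability at most $1/4$. Otherwise $\theta_S$ is never used. The two exceptional probabilities sum to $1/3$. ∎

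**Proof of Theorem 3.** Take $\ell=\alpha=1$ and $B=7$. The secret of stage $s$ is a uniform index $i_s\in\{1,\dots,N\}$ and a uniform unit vector $\theta_s'$. Add primal blocks $x_s'\in\mathbb R^{d_0}$. Put $v_s=\langle\theta_s',\Pi_{R'}(x_s')\rangle$, where $R'$ is a large constant times $N$, and let $G_s=\Theta(v_s)$. For a large constant $A$, define

$$f_i=Q-A(y-t)^2+\sum_s\Big[\tfrac18\|x_s'\|^2-\Gamma(v_s)+\chi(y-Bs)\big(v_s-\psi(v_s)-N\mathbf 1_{i=i_s}v_s\big)\Big].$$

In the average $F$, the last term becomes $-\chi(y-Bs)\psi(v_s)$. Thus $F$ is 1-strongly concave, and $\Phi(0)-\inf\Phi\le CS$.

The $xx$, $xy$ and $yy$ blocks of the Hessian of $f_i$ are $O(1)$, $O(N)$ and $O(N^2)$. Substituting $y/N$ for $y$ leaves $\Phi$ unchanged and gives $C$-smooth samples with condition number $O(N^2)$. We argue in the original $y$.

Suppose $|u_S|<1$ and $\|\nabla\Phi\|<1/2$, and take $s$ from Lemma 7. At the maximizer, $2A|y-t|\le2\sup|\chi'|$. For large $C_1$, the derivative in $t$ then forces $|t-Bs|<1/2$. For large $A$, it follows that $\chi(y-Bs)=1$.

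As in Lemma 7, the clipping of $x_s'$ is inactive. The derivative along $\theta_s'$ is at most $-\Gamma'(v_s)-\psi'(v_s)+v_s/4\le-1+v_s/4$. Hence $v_s>2$ and $G_s=1$, a contradiction. So $\|\nabla\Phi\|\ge1/2$ whenever $|u_S|<1$.

Say that a query hits stage $s$ if $|v_s|\ge1/2$, or if $i=i_s$ and $|y-Bs|\le3$. For large $d_0$, Lemma 8 applies with $p=2/N$. Rescaling to the given $L$ and $\epsilon$ permits $S=\Omega(T)$. Averaging over the random instances gives a fixed hard instance. ∎

### A.3 Two or More Dual Variables

**Lemma 9.** For every $\eta>0$ there are constants $q,C>1$ such that the following holds for every $\ell=q^H$ with $H\in\mathbb N$. There is a diffeomorphism $z\mapsto(c,\zeta)$ from $\mathbb R^3$ onto $\mathbb R\times\mathbb C$ that maps zero to zero. With $\varrho=\min\{\ell,1+|\zeta|\}$, it satisfies

$$\|\nabla c\|\le C\varrho,\qquad\|\nabla^2c\|+\|D\zeta\|+\|D^2\zeta\|\le C,$$

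and every differentiable real function $g(c,\zeta)$ satisfies

$$\varrho\,|\partial_cg|+\|\nabla_\zeta g\|\le C\ell^{\eta/2}\|\nabla_zg\|.\tag{5}$$

*Proof.* Take $q\ge\max\{20,10^{2/\eta}\}$. We build a map that straightens a helix, and then iterate it.

Let $\mathcal D=\{re^{\mathrm i\alpha}:q^2(r-1)^2+\alpha^2\le1/4\}$. Choose a smooth real function $\vartheta$, supported in $\{|\omega|<2\}$, that equals $\arg\omega$ on $\mathcal D$. Choose a diffeomorphism $\Psi$ of $\mathbb C$ with

$$\Psi(\omega)=q\omega\quad(|\omega|\ge2),\qquad\Psi(re^{\mathrm i\alpha})=4\big(q(r-1)+\mathrm i\alpha\big)\quad\text{on }\mathcal D.$$

It exists by the disc theorem [23]: two orientation-preserving embeddings of a closed disc in an open disc differ by a compactly supported diffeomorphism. We apply this to $\Psi/q$. Note that $\Psi(\mathcal D)$ is the closed disc of radius two.

Define

$$\omega=e^{-\mathrm iqc}\zeta,\qquad\phi=qc+\vartheta(\omega),\qquad\mathcal T(c,\zeta)=\big(q\phi,\ e^{\mathrm i\phi}\Psi(\omega)\big).$$

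This is a diffeomorphism, since the image determines $\phi,\omega,c,\zeta$ smoothly in turn. Outside the tube $\Omega=\{|\zeta|\le2\}$, it is the linear map $\mathcal M(c,\zeta)=(q^2c,q\zeta)$. Its derivatives are periodic in $c$. Hence $D\mathcal T$, $(D\mathcal T)^{-1}$ and $D^2\mathcal T$ are bounded in terms of $q$.

If the image $(c',\zeta')$ lies in $\Omega$, then $\omega\in\mathcal D$ and $\zeta=re^{\mathrm i\phi}$ with $|r-1|\le1/(2q)$. At such points,

$$dc'=q\,d\phi,\qquad e^{-\mathrm i\phi}d\zeta'=4q(dr-\mathrm i\,dc)+\mathrm i(4+\Psi(\omega))\,d\phi.$$

Without the last term, the singular values are $q/r$, $4q$ and $4q$. The last term has norm at most $6/r$. So all singular values lie in $[q/2,5q]$.

Consider an orbit $p_j=\mathcal T^j(p_0)$, $0\le j\le H$. Once it leaves $\Omega$, it stays outside. Let $k$ be the last index with $p_k\in\Omega$, or zero if there is none. At $p_H$, the quantity $\varrho$ is within a constant factor of $q^{H-k}$.

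Near $p_0$ we can write $\mathcal T^H=\mathcal M^{H-k}\circ\mathcal R$. Here $\mathcal R=\mathcal M^{-1}\mathcal T^{k+1}$ if $k<H$, and $\mathcal R=\mathcal T^H$ otherwise. The first $k$ steps land in $\Omega$. By the chain rule, the singular values of $D\mathcal R(p_0)$ lie in $[(q/2)^k/C,\ C(5q)^k]$, and

$$\|D^2\mathcal R(p_0)\|\le C\sum_{j=0}^k(5q)^{k-j}(5q)^{2j}\le C(5q)^{2k}.$$

Set $(c,\zeta)=\mathcal T^H(z/(5q)^H)$. The map $\mathcal M^{H-k}$ multiplies the two coordinates by $q^{2(H-k)}$ and $q^{H-k}$, which gives the upper bounds. It also gives

$$\|\nabla_zg\|\ge C^{-1}10^{-H}\big(q^{H-k}|\partial_cg|+\|\nabla_\zeta g\|\big).$$

Since $10^H\le\ell^{\eta/2}$, this proves (5). Translate $z$ so that zero maps to zero. ∎

We now build the instance for Theorem 2. We may assume $\eta\le1/2$. Let $\ell$ be the smallest power of $q$ with $\ell^{2m-1}\ge N$. Put $V=\ell^2$ and let $S\ge\ell$. Since $N$ is large, so are $\ell$ and $S$. The secret of stage $s$ consists of independent uniform variables

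$$i_s\in\{1,\dots,N\},\qquad t_s\in[-\ell/4,\ell/4],\qquad e_s\in[0,V]^{m-1}.$$

Let $P$ be smooth, with $P(r)=r^2$ for $|r|\le B(S+1)$, and with $0\le P''\le2$ and $|P'|\le CS$ everywhere. We use dual coordinates $(y_1,\nu)$, where $\nu_2=y_2-P(y_1)$ and $\nu_j=y_j$ for $j\ge3$. Dual partial derivatives below refer to these coordinates. By the chain rule, $g(y_1,\nu)$ is convex in $y$ exactly when

$$\mathcal Hg:=\nabla^2g-P''(y_1)\,(\partial_{\nu_2}g)\,E_{11}\succeq0,\tag{6}$$

where $E_{11}=\operatorname{diag}(1,0,\dots,0)$.

For $v=(a,\nu)$, define

$$D(v)=\sigma\big((\|v\|-1)/4\big),\qquad M(v)=10-\nu_2-a^2/2+D(v),$$

$$Z(\nu)=2\sigma(-\nu_2-3)+\sum_{j\ge3}\sigma(|\nu_j|-3),\qquad\mathcal C(v)=\sigma\big(M(v)-Z(\nu)\big).$$

Since $D$ is $\frac14$-Lipschitz, $M-Z\to-\infty$ as $\|v\|\to\infty$. So $\mathcal C$ has compact support. Choose $B\ge7$ such that this support lies in $\{|a|<B/2\}$. For $\|v\|\le3$, we have $Z=0$ and $M>1$, so $\mathcal C-M$ is constant there. With $a=y_1-Bs$, put

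$$\mathcal C_s(y)=\mathcal C(v)+\frac\gamma V\chi(v)\big(\langle e_s,\nu\rangle-\varphi(\ell a-t_s)\big).$$

These functions have disjoint supports.

**Lemma 10.** For a sufficiently small constant $\gamma\in(0,1)$, the function $Z+\sum_{s\in I}\mathcal C_s$ is convex in $y$ for every $I\subseteq\{1,\dots,S\}$.

*Proof.* The function $Z$ satisfies (6), since it is convex in $\nu$ and nonincreasing in $\nu_2$. It therefore suffices to consider one strip $|a|<B/2$. There $P''=2$, and $\mathcal HM\succeq\nabla^2D+\frac12E_{11}$. The function $Z+\sigma(M-Z)$ is convex and nondecreasing in the pair $(Z,M)$. Hence $Z+\mathcal C$ is convex in $y$.

The perturbation has $C^2$ norm $O(\gamma)$ and is supported in $\|v\|\le3$, where $\mathcal H(Z+\mathcal C)=\mathcal HM$. For $\|v\|\le2$, its contribution to (6) is $O(\gamma)$ times $E_{11}$. For $2\le\|v\|\le3$, the matrix $\nabla^2D$ is uniformly positive definite. In both regions, $\mathcal HM$ absorbs the perturbation. ∎

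Let $E(y)=V\sum_s[\mathcal C_s(y)-\mathcal C(y_1-Bs,0)]$. Its $C^2$ norm is $O(V)$. At $\nu=0$, it is nonpositive and its $y_1$-derivative is $O(\ell)$. So, for a constant $C_0$,

$$|E|,\ \|\nabla E\|\le C_0V,\qquad|\partial_{y_1}E|\le C_0(\ell+V\|\nu\|).\tag{7}$$

Put $c_s^*=\gamma e_s-(V,0,\dots,0)$. On the unit ball around $(Bs,0)$,

$$E=\langle c_s^*,\nu\rangle-\gamma\varphi(\ell y_1-B\ell s-t_s).\tag{8}$$

Add primal blocks $z_2,\dots,z_m\in\mathbb R^3$, with coordinates $(c_j,\zeta_j)$ from Lemma 9. Define

$$G_s=\chi(t-B\ell s-t_s)\prod_{j=2}^m\chi(\zeta_j)\,\chi(c_j-c_{s,j}^*).$$

The gates have disjoint supports. Their first and second derivatives are bounded, because $\|\nabla c_j\|\le C$ when $|\zeta_j|\le3$.

Let $b(t)=\ell\,\Theta(4\operatorname{dist}(t/\ell,B\mathbb Z)-1)$. This equals zero when the distance is at most $1/2$, and equals $\ell$ when it is at least $3/4$. Put $\bar V=(C_0+2)V$ and $t_*=B\ell(S+2)$. The samples are

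$$\begin{aligned}f_i={}&Q+2A(|t|-t_*)_+^2+\sum_{j=2}^m\Big[\varphi(\zeta_j-b(t))+3V\sigma(|c_j|/V-C_0-1)\Big]\\&-\mathcal P(x,y)-NV\Big[Z(\nu)+\sum_{s:\,i_s=i}\mathcal C_s(y)\Big]-\frac{\mu_0}2\|y\|^2,\end{aligned}$$

where

$$\mathcal P=A(\ell y_1-t)^2-V\sum_s\mathcal C(y_1-Bs,0)+\bar V\sum_{j=2}^m\Big[2|\nu_j-\psi(\nu_j)|-\psi(\nu_j)\psi(c_j/\bar V)\Big].$$

In the average $F$, the terms involving $\mathcal C$ and $\mathcal C_s$ combine to give $-E$.

The remaining parameters are chosen in the following order.

1. Take a large constant $A$, and put $\beta=\gamma/(100m)$.
2. Take $\alpha\le\beta$ so small that the gate terms of $Q$ have derivatives at most $\beta$ in each of $t$, $c_j$ and $\zeta_j$.
3. Take a large constant $C_1$, and then $R$.
4. Take $\mu_0=(NS)^{-C}$ with a large exponent.

**Lemma 11.** Every $f_i$ is $\mu_0$-strongly concave in $y$ and $C$-smooth in $x$. Its other second derivatives are polynomially bounded in $NS$. Moreover, $\Phi(0)-\inf\Phi\le C\ell S$.

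*Proof.* The matrix $\mathcal H\mathcal P$ is diagonal. Its $\nu_j$ entry is $\bar V[2|\psi''(\nu_j)|-\psi''(\nu_j)\psi(c_j/\bar V)]\ge0$. Its first entry is at least $(2A-C)V$, with $C$ independent of $A$. So $\mathcal P$ is convex in $y$, and Lemma 10 gives strong concavity.

Each function of $c_j$ outside the gates has first derivative $O(1)$ and second derivative $O(1/V)$. Since $\|\nabla c_j\|^2\le CV$, Lemma 9 gives smoothness in $x$. The polynomial bounds follow from $|P'|\le CS$.

We have $\Phi(0)\le CV\le C\ell S$. For $|t|\le4t_*$, evaluating $F$ at $y_1=t/\ell$ and $\nu=0$ gives $\Phi\ge Q-1$. For $|t|\ge4t_*$, evaluating at $y=0$ gives $\Phi\ge Q+2A(|t|-t_*)^2-At^2\ge Q$. Finally, $Q\ge-C\ell S$. ∎

**Lemma 12.** If $|u_S|<1$, then $\|\nabla\Phi(x)\|\ge\ell^{-\eta/2}/C$.

*Proof.* Suppose otherwise, with $C$ large. Let $y=y^*(x)$, so that $\nabla_yF=0$ and $\nabla_xF=\nabla\Phi$. Take $s$ from Lemma 7. By (5),

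$$|\partial_tF|\le\beta,\qquad\varrho_j|\partial_{c_j}F|+\|\nabla_{\zeta_j}F\|\le\beta,\tag{9}$$

where $\varrho_j=\min\{\ell,1+|\zeta_j|\}$. We will show that $G_s=1$, contradicting Lemma 7. Write $\Xi=2A(\ell y_1-t)$ for the contribution of $-\mathcal P$ to $\partial_tF$.

*Step 1: $t$ and $y$ are bounded.* Comparing $F(x,y)$ with $F(x,0)$ gives

$$A(\ell y_1-t)^2+2\bar V\sum_j|\nu_j-\psi(\nu_j)|\le At^2+CV.$$

Thus $|\Xi|\le2A|t|+C\ell$. If $|t|\ge4t_*$, the term $2A(|t|-t_*)_+^2$ has derivative of modulus at least $3A|t|$, which contradicts (9). So $|t|<4t_*$, and $\|y\|$ is polynomially bounded. By the choice of $\mu_0$, the last term of $f_i$ contributes at most $\beta$ to every dual partial derivative.

*Step 2: $\nu$ is small.* The bound on $\nabla_{\zeta_j}F$ gives $|\zeta_j-b(t)|\le1$. The bound on $\partial_{c_j}F$ gives

$$\big|\psi(\nu_j)\psi'(c_j/\bar V)+3\operatorname{sign}(c_j)\,\sigma'(|c_j|/V-C_0-1)\big|\le2\beta.\tag{10}$$

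If $|c_j|\ge\bar V$, the second term has modulus three and the first at most two. Hence $|c_j|<\bar V$, where $\bar V\psi(c_j/\bar V)=c_j$.

If $c_j>(C_0+1)V$, then (10) gives $\nu_j\le2\beta$. In that range $\partial_{\nu_j}Z\le0$, so (7) yields

$$\partial_{\nu_j}F\ge\psi'(\nu_j)c_j+2\bar V(1-\psi'(\nu_j))-C_0V-\beta>0,$$

a contradiction. The case $c_j<-(C_0+1)V$ is symmetric. The second term in (10) therefore vanishes, and $|\nu_j|\le2\beta$. If all gates vanish near $x$, then (9) improves this to $|\nu_j|\le\beta/\varrho_j$.

*Step 3: $t$ lies near stage $s$.* The equation $\partial_{y_1}F=0$ gives

$$|\Xi+\partial_{y_1}E/\ell|\le\beta.\tag{11}$$

By (7) and the choice of $A$, we have $|y_1-t/\ell|\le1/10$. There are two cases.

- If $\operatorname{dist}(t/\ell,B\mathbb Z)\ge3/4$, all gates vanish and $b(t)=\ell$. Step 2 gives $\varrho_j=\ell$ and $\|\nu\|\le1/\ell$. By (7), $|\Xi|\le2C_0+1$.
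- Otherwise $(y_1,\nu)$ lies in the open unit ball around $(Bj,0)$ for some integer $j$. There $E$ is zero or has the form (8), so $|\Xi|\le2$.

Consequently, $\partial_tF$ is the sum of $C_1U_s'(t)$, a quantity bounded independently of $C_1$, and the derivative of $2A(|t|-t_*)_+^2$. Whenever the last derivative is nonzero, it has the sign of $U_s'(t)$. For large $C_1$, (9) forces $|t/\ell-Bs|<1/2$.

*Step 4: the gate is open.* Now $b(t)=b'(t)=0$, so $|\zeta_j|\le1$. Formula (8) applies, and $|\ell y_1-t|=|\Xi|/(2A)\le1$.

If $t-B\ell s-t_s>2$, then $U_s'(t)\ge0$. By (8) and (11), $\partial_tF\ge\gamma/\sqrt2-2\beta>\beta$, a contradiction. The other side is symmetric, so $|t-B\ell s-t_s|\le2$.

Finally, $\partial_{\nu_j}F=0$ and (8) give $|c_j-c_{s,j}^*|\le\beta$. Every factor of $G_s$ equals one. ∎

**Proof of Theorem 2.** Say that a query hits stage $s$ if $x\in\operatorname{supp}G_s$, or if $i=i_s$ and $(y_1-Bs,\nu)\in\operatorname{supp}\mathcal C$. For a fixed query, each alternative is possible for at most one stage. The hit probabilities therefore sum to at most

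$$\frac{12}\ell\Big(\frac6{\gamma V}\Big)^{m-1}+\frac1N\le\frac CN.$$

By Lemmas 8 and 12, an algorithm with at most $NS/C$ queries outputs a point with $\|\nabla\Phi\|\ge\ell^{-\eta/2}/C$ with probability at least $2/3$.

Substitute $y/(NS)^C$ for $y$. This leaves $\Phi$ unchanged. By Lemma 11, the samples become jointly $C$-smooth and strongly concave, with a condition number polynomial in $NS$.

Next rescale all variables and values so that the smoothness constant is $L$ and the gradient threshold is $2\epsilon$. The initial gap is at most $\Delta$ provided that $C\ell^{1+\eta}S\le T$. Take the largest such $S$. Since $T\ge N$ and $\ell^{2+\eta}=O(N^{5/6})$, we have $S\ge\ell$ for large $N$, as required. The resulting lower bound is

$$\Omega(NT/\ell^{1+\eta})=\Omega\big(N^{1-\frac1{2m-1}-\eta}\,T\big).$$

The instance remains admissible for every larger $\kappa$. Averaging over the random instances gives a fixed instance on which the algorithm fails with probability at least $2/3$. ∎
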